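# Sharp Closed-Form Bounds for DP-SGD without an Error Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Cherubin et al. bound the Bayes security of DP-SGD against record-level inference by a Gaussian formula, minus an error $O(\sqrt{pT}/\sigma)$. Here $p$ is the sampling rate, $T$ the number of steps and $\sigma$ the noise multiplier. The error grows with the number of epochs, and the formula is not a valid bound without it.

We remove the error by replacing $p$ with an explicit effective sampling rate. The resulting bound holds for all $p$, $\sigma$ and $T$, and for gradients that depend on the training history. Its constant is optimal when the candidate gradients have equal norms, and within a factor $\sqrt e$ of optimal in general. For membership inference we obtain
$$\beta^*\ge 1-\operatorname{erf}\Big(p\sqrt{T\sinh(\sigma^{-2})/2}\Big),$$
which gives the worst-case advantage up to a relative error $O_\sigma(p+1/T)$. The proofs rest on an exact identity: for $p\le 1/2$, a worst-case step of DP-SGD under substitution is equivalent to a Gaussian mechanism with a random, public signal-to-noise ratio.

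## 1 Introduction

Anyone who trains a model on sensitive data needs to know how well an attacker could infer the membership or the attributes of a record. For DP-SGD [1], Cherubin et al. [5] address both threats with one theorem:
$$\beta^*\ \ge\ 1-\operatorname{erf}\Big(p\,\frac{\Delta_f}{2\sqrt2\,\sigma C}\Big)-O\Big(\frac{\sqrt{pT}}{\sigma}\Big).\tag{1}$$
Here $1-\beta^*$ is the attacker's advantage, $C$ is the clipping norm, and $\Delta_f$ measures how much the secret changes the gradients.

**The error dominates.** The proof of (1) gives the error $\sqrt{p(1-p)T}/\sigma$. For small $p$, this exceeds the erf term by a factor of order at least $p^{-1/2}$. It makes (1) vacuous after about $\sigma^2$ epochs.

**The alternatives are numerical, asymptotic or loose.** Numerical accountants [10] are accurate but give no formula. Central limit theorems [3, 6, 15] give formulas that hold only approximately. Divergence inequalities [7, 12] give valid bounds, but lose a factor $\sqrt{\pi/2}$ even for a weak Gaussian signal.

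**Our approach.** We represent the privacy loss of a step exactly as a mixture of Gaussian privacy losses. Under composition the random variances add, and Jensen's inequality then gives a Gaussian formula with no approximation. Our contributions are the following.

- We prove (1) with no error term, with $p$ replaced by an explicit effective rate (Theorem 4).
- For membership inference, we show that the central limit value bounds the advantage for every finite $T$, with matching lower bounds (Corollary 5, Proposition 6).
- We prove that the constant in Theorem 4 is optimal for gradients of equal norm. For arbitrary gradients, the best error-free constant is $1+\Theta(1/\sigma)$ as $\sigma\to\infty$ (Proposition 7).
- For arbitrary gradients and data-dependent sensitivities, we obtain the optimal leading constant with an explicit error. At a fixed noise and security level, this error is $O(p\log(1/p))$ (Theorem 8).

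## 2 Background and Preliminaries

We write $q=1-p$ and $a=1/\sigma$, with $0<p\le1$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Let
$$\Psi(w)=\operatorname{erf}\big(\sqrt{w/8}\big)=2\Phi(\sqrt w/2)-1,\qquad \hat p(x)=\frac{pe^x}{q+pe^x}.$$
The function $\Psi$ is increasing and concave, with $\Psi'(w)=e^{-w/8}/(2\sqrt{2\pi w})$.

### 2.1 DP-SGD and Threat Models

At each step, DP-SGD samples every record independently with probability $p$. It clips the sampled gradients to norm $C$, adds $\mathcal N(0,\sigma^2C^2I)$ to their sum, and updates the weights.

We use the threat model of [5]. A secret $s$ from a finite set determines one training record $z_s$. In membership inference (MIA), the candidates $z_s$ are arbitrary. In attribute inference (AI), they differ in a sensitive attribute. The attacker knows the other records and sees all intermediate weights.

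Revealing the initialization and the sampling coins of the other records can only help the attacker, so we condition on them. The weights are then a function of the observations
$$G_t=\mathrm{Bernoulli}(p)\cdot\bar g_t(z_s)+\mathcal N(0,\sigma^2C^2I),$$
where the clipped gradient $\bar g_t(z_s)$ depends on the history. Given the history, $G_t/(\sigma C)$ has law
$$P_u=q\,\mathcal N(0,I)+p\,\mathcal N(u,I),\qquad u=\frac{\bar g_t(z_s)}{\sigma C},\quad\|u\|\le a .$$
Its density relative to $\mathcal N(0,I)$ is $q+pL_u$, where $L_u(x)=e^{\langle u,x\rangle-\|u\|^2/2}$.

### 2.2 Bayes Security and Dominating Pairs

The Bayes security of the weights $O$ equals [4]
$$\beta^*=1-\max_{s_0,s_1}\mathrm{tv}(P_{O\mid s_0},P_{O\mid s_1}).$$

A pair $(P',Q')$ *dominates* $(P,Q)$ if $\int(P-\alpha Q)_+\le\int(P'-\alpha Q')_+$ for all $\alpha\ge0$. The case $\alpha=1$ compares total variation distances. Two pairs are *equivalent* if each dominates the other. We use the following composition theorem.

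**Fact** ([16, Theorem 10]; see also [6]). *Suppose that, for every history, the two conditional laws of the $t$-th observation are dominated by a fixed pair $(P_t,Q_t)$. Then the two laws of the transcript are dominated by $(\prod_tP_t,\prod_tQ_t)$.*

## 3 Proof Strategy and Main Result

For a random variable $V\ge0$, let $\mathcal G(V)$ be the pair of laws of $(V,X)$ in which $X\mid V\sim\mathcal N(\pm V/2,V)$. This is a Gaussian mechanism whose squared signal-to-noise ratio $V$ is drawn independently of the secret and then published.

The log-likelihood ratio of $\mathcal G(V)$ is $X$. Hence its total variation is $\mathbb E\Psi(V)$ and its KL divergence is $\mathbb EV/2$. A product of pairs $\mathcal G(V_t)$ is equivalent to $\mathcal G(\sum_tV_t)$, with the $V_t$ independent. If step $t$ is dominated by $\mathcal G(V_t)$ for every history, the Fact and Jensen's inequality give
$$\mathrm{tv}\ \le\ \mathbb E\,\Psi\Big(\sum_tV_t\Big)\ \le\ \Psi\Big(\sum_t\mathbb EV_t\Big).\tag{2}$$

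**Looking ahead.** We construct $V_t$ first for opposite gradients, then for gradients of equal norm, and finally for arbitrary gradients. Appendix A contains all proofs.

### 3.1 Opposite Gradients

**Proposition 1.** *Let $h>0$, and consider the one-dimensional pair $(P_h,P_{-h})$.*

*(a) If $p\le1/2$, the pair is equivalent to $\mathcal G(V)$ for some $V$ with*
$$\mathbb EV\le 2p\int_{-h^2}^{h^2}\hat p(x)\,dx=2p\log\frac{q+pe^{h^2}}{q+pe^{-h^2}} .$$

*(b) If $p\ge1/2$, the pair is dominated by $\mathcal G(4p^2h^2)$.*

Part (a) is the core of the paper. It is suggested by Bougerol's identity [2], which implies that the hyperbolic sine of a centered Gaussian is a Gaussian scale mixture. To first order in $p$, the privacy loss is such a hyperbolic sine. Part (a) gives an exact mixture for all $p\le 1/2$. Combining Gaussian mixtures with Jensen's inequality is a known route to sharp Khinchine inequalities [8].

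### 3.2 Arbitrary Gradients

Two vectors of equal norm share one component and are opposite in an orthogonal direction. Observing the shared component only updates the probability that the record was sampled, so Proposition 1 applies conditionally.

**Proposition 2.** *If $\|u\|=\|v\|=\rho$, then $(P_u,P_v)$ is dominated by some $\mathcal G(V)$ with $\mathbb EV\le p\,\hat p(\rho^2)\,\|u-v\|^2$.*

Unequal norms can be equalized with one extra coordinate. The next result does this, and supplies a dominating pair that does not depend on the history.

**Proposition 3.** *For $\|u\|\le\rho$, let $\tilde u=(u,\sqrt{\rho^2-\|u\|^2})$. Let $u^*,v^*\in\mathbb R^2$ have norm $\rho$. If $\|u\|,\|v\|\le\rho$ and $\|\tilde u-\tilde v\|\le\|u^*-v^*\|$, then $(P_{u^*},P_{v^*})$ dominates $(P_u,P_v)$.*

### 3.3 Bayes Security of DP-SGD

Define
$$\Delta_f=\max_{s_0,s_1}\Big(\sum_{t=1}^T\ \sup_{\text{histories}}\|\bar g_t(z_{s_0})-\bar g_t(z_{s_1})\|^2\Big)^{1/2}.$$
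The proof in [5] treats the gradients as fixed sequences. In that case, this is the quantity in (1).

Let $\lambda\in[0,1]$ be such that, for all steps, histories and pairs of secrets,
$$\big|\,\|\bar g_t(z_{s_0})\|-\|\bar g_t(z_{s_1})\|\,\big|\le\lambda\,\|\bar g_t(z_{s_0})-\bar g_t(z_{s_1})\| .$$
The choice $\lambda=1$ is always valid. We call a problem *balanced* if $\lambda=0$ is valid, as happens when every gradient is rescaled to norm $C$.

**Theorem 4 (Main result).** *For all $p$, $\sigma$ and $T$,*
$$\boxed{\ \beta^*\ \ge\ 1-\operatorname{erf}\Big(p_\lambda\,\frac{\Delta_f}{2\sqrt2\,\sigma C}\Big)\ }$$
*where*
$$p_\lambda^2=\inf_{x>0}\Big(1+\frac{\lambda^2}{\sigma^2x}\Big)\,p\,\hat p(\sigma^{-2}+x).$$

Every choice of $x$ gives a closed form. Let $\kappa=\sqrt{1+a^2}\,e^{a^2/2}$. Taking $x\to0$, $x=\lambda a$ and $x=1$ gives, respectively,
$$p_0=\frac{p\,e^{a^2/2}}{\sqrt{q+pe^{a^2}}},\qquad p_\lambda\le p\sqrt{1+\lambda a}\;e^{(a^2+\lambda a)/2},\qquad p_1\le\sqrt e\,\kappa\,p.\tag{3}$$

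Taking $x\to\infty$ gives $p_\lambda\le\sqrt p$. Since $\Delta_f\le2C\sqrt T$, our entire bound on the advantage is at most $\sqrt{2/\pi}\,\sqrt{pT}/\sigma$. Theorem 4 therefore implies (1). At $p=1$, it is the exact value for the Gaussian mechanism.

## 4 Membership Inference

For MIA, opposite gradients of full norm are the worst case, and Proposition 1 applies directly.

**Corollary 5.** *For all $p$, $\sigma$ and $T$, the Bayes security against MIA satisfies*
$$\beta^*\ge1-\operatorname{erf}\Big(p\sqrt{T\sinh(\sigma^{-2})/2}\Big).\tag{4}$$
*More precisely,*
$$\beta^*\ge\begin{cases}1-\operatorname{erf}\Big(\dfrac12\sqrt{pT\log\dfrac{q+pe^{1/\sigma^2}}{q+pe^{-1/\sigma^2}}}\Big)&\text{if }p\le1/2,\\[3mm]1-\operatorname{erf}\Big(\dfrac{p\sqrt T}{\sqrt2\,\sigma}\Big)&\text{if }p\ge1/2.\end{cases}\tag{5}$$

**Parameter selection.** By (4), a target security $\beta\in(0,1)$ is guaranteed by
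$$\sigma=\Big[\operatorname{arsinh}\frac{2\,(\operatorname{erf}^{-1}(1-\beta))^2}{p^2T}\Big]^{-1/2}.$$

**Tightness.** The bound is tight in relative terms, even when the advantage is tiny.

**Proposition 6.** *For every $\sigma$ there is a constant $c_\sigma$ with the following property. For all $p\le1/2$ and all $T$, some problem with a linear loss has*
$$1-\beta^*\ \ge\ \big(1-c_\sigma(p+1/T)\big)\operatorname{erf}\Big(p\sqrt{T\sinh(\sigma^{-2})/2}\Big).$$

The formula used for calibration in [5] is the second line of (5). It is thus a valid bound for $p\ge1/2$. Since $\sinh x>x$, Proposition 6 shows that it overstates security, for every $\sigma$, when $p$ is small enough and $p^2T$ is fixed.

For example, take $p=10^{-3}$, $\sigma=1$ and $T=10^5$. The leading part of (1) is $0.752$ and its error is about $10$, whereas (5) guarantees $\beta^*\ge0.731$. The difference agrees with the discrepancy of about $0.02$ from a numerical accountant reported in [5] at 100 epochs.

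**Related work.** The worst-case pair for substitution is known [10, 11]. Formula (4) is the substitution analogue of the central limit formula of Bu et al. [3]. What is new is that it holds as an inequality at every finite size.

Mahloujifar et al. [12] evaluate the optimal add/remove advantage by Monte Carlo. They also use Pinsker's bound $\sqrt{\mathrm{KL}/2}$. For the worst-case substitution pair with $p\le1/2$, Proposition 1 and (2) improve this to $\operatorname{erf}(\sqrt{\mathrm{KL}}/2)\le\sqrt{\mathrm{KL}/\pi}$.

The closest recent closed form is that of Ertan and van Dijk [7], for random allocation under zero-out adjacency. It uses the $\chi^2$ divergence, and they show that it loses the factor $\sqrt{\pi/2}$ in the limit.

## 5 Attribute Inference

Theorem 4 applies to AI as stated, and improves on the MIA bound when $\Delta_f$ is sufficiently small. We first ask how far its constant can be reduced. We then allow the sensitivities to depend on the run.

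### 5.1 Limits of Any Gaussian Formula

**Proposition 7.** *Fix $\sigma$, and consider the bound $\beta^*\ge1-\operatorname{erf}\big(Kp\Delta_f/(2\sqrt2\sigma C)\big)$, where $K$ depends only on $\sigma$. Say that it holds asymptotically if it holds up to an error that vanishes as $p\to0$ with $p\Delta_f/C$ fixed.*

1. *If it holds asymptotically for all balanced problems, then $K\ge e^{1/(2\sigma^2)}$.*
2. *If it holds asymptotically for all problems, then $K\ge\kappa$.*
3. *If it holds with no error for all problems, then $K\ge1+\dfrac{1-o(1)}{2\sqrt\pi\,\sigma}$ as $\sigma\to\infty$.*

By (3), Theorem 4 attains the first constant exactly, and the second within a factor $\sqrt e$. It also gives $K=1+1/\sigma+O(\sigma^{-2})$, which matches the order in the third item. Since $\kappa=1+O(\sigma^{-2})$, the constant $\kappa$ cannot be attained without an error term when $\sigma$ is large.

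### 5.2 Data-dependent Sensitivities

We now attain $\kappa$ with a small error, and only require a bound on the total sensitivity along each history.

**Theorem 8.** *Let $p<1$ and $B,R>0$. Suppose that, for all pairs of secrets and along every history, the differences $D_t=\|\bar g_t(z_{s_0})-\bar g_t(z_{s_1})\|$ satisfy $D_t\le R$ and $\sum_tD_t^2\le B^2$. Let*
$$\mu=\frac{\kappa\,pB}{\sqrt q\,\sigma C},\qquad\gamma=\frac{pR}{q\,\sigma C}\,e^{2/\sigma^2}\Big(\frac54+\frac2\sigma\Big)^3 .$$
*Then*
$$\beta^*\ \ge\ 1-\operatorname{erf}\Big(\frac{\mu}{2\sqrt2}\Big)-\frac\gamma4-\frac\gamma{15}\log\Big(1+\frac\mu\gamma\Big).$$

One can always take $R=2C$ and $B=\Delta_f$. For fixed $\sigma$ and $T=\Theta(p^{-2})$, the error is then $O(p\log(1/p))$, while the error in (1) has order $p^{-1/2}$.

The budget $B$ must be fixed before training. It can be enforced as in the individual filter of Feldman and Zrnic [9]. At every step, compute the diameter of each record's clipped gradients over all attribute values. Drop the record before the squared diameters sum to more than $B^2$. Given the history, this rule does not depend on the record's true attribute.

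**Related and future work.** Theorem 8 follows Lindeberg's replacement method. Tran et al. [15] prove a fully adaptive central limit theorem for the whole trade-off curve, with an unspecified constant. For add/remove subsampled Gaussians, they obtain an error $O(\sqrt p)$. Theorem 8 concerns only the advantage, but it covers arbitrary gradient pairs and its error is explicit and of smaller order.

We have not determined the best error-free constant for unbalanced problems. For $\lambda=1$ and moderate noise, Pinsker's inequality can be stronger than Theorem 4. In that regime Theorem 8 is stronger than both, once $p$ is small enough at fixed $\mu$.

## 6 Conclusion

The Gaussian approximation behind (1) can be replaced by an exact mixture representation. This gives closed-form security guarantees for training runs of any length, with optimal constants for membership inference and for balanced attribute inference.

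## References

1. M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
2. P. Bougerol. Exemples de théorèmes locaux sur les groupes résolubles. Ann. Inst. H. Poincaré B 19, 1983.
3. Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. arXiv:1911.11607.
4. K. Chatzikokolakis, G. Cherubin, C. Palamidessi, C. Troncoso. Bayes security: a not so average metric. CSF, 2023.
5. G. Cherubin, B. Köpf, A. Paverd, S. Tople, L. Wutschitz, S. Zanella-Béguelin. Closed-form bounds for DP-SGD against record-level inference. arXiv:2402.14397.
6. J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B 84, 2022.
7. M. B. Ertan, M. van Dijk. Closed-form noise calibration against membership inference for random-allocation DP-SGD. arXiv:2610.09651.
8. A. Eskenazis, P. Nayar, T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. Ann. Probab. 46, 2018.
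9. V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.
10. A. Koskela, J. Jälkö, A. Honkela. Computing tight differential privacy guarantees using FFT. arXiv:1906.03049.
11. C. J. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.
12. S. Mahloujifar, A. Sablayrolles, G. Cormode, S. Jha. Optimal membership inference bounds for adaptive composition of sampled Gaussian mechanisms. arXiv:2204.06106.
13. R. Schilling, R. Song, Z. Vondraček. Bernstein Functions. De Gruyter, 2012.
14. D. Slepian. The one-sided barrier problem for Gaussian noise. Bell Syst. Tech. J. 41, 1962.
15. L. Tran, A. Koskela, O. Räisä, A. Honkela. $f$-differential privacy filters: validity and approximate solutions. arXiv:2602.06756.
16. Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.

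## A Proofs

Throughout, $Z$, $Z_1$ and $Z_2$ are independent standard Gaussians. Expectations of the functions $L_u$ are under $\mathcal N(0,I)$ unless stated otherwise.

### Proof of Proposition 1(a)

Let $P,Q$ be the densities of $P_h,P_{-h}$, and let $\ell=\log(P/Q)$. We show that the image of the measure $\sqrt{PQ}\,dx$ under $\ell$ is a mixture of centered Gaussians.

*Step 1: change of variables.* Put $c=(q/p)e^{h^2/2}$ and $\eta=\log c$. The assumption $p\le1/2$ says that $2\eta\ge h^2$. With $y=hx$ and $r=\ell/2$,
$$e^{2r}=\frac{c+e^y}{c+e^{-y}},$$
so $r$ is an odd increasing bijection of $y\in\mathbb R$. We have
$$J:=\sqrt{(c+e^y)(c+e^{-y})}=e^r(c+e^{-y})=e^{-r}(c+e^y).$$
Subtracting the last two expressions, and then averaging them, gives
$$y=r+k,\qquad k=\operatorname{arsinh}(c\sinh r),\qquad J=c\cosh r+\cosh k .$$

Primes denote derivatives in $r$. Let $b=\tanh k$. From $k'=c\cosh r/\cosh k$ we get $y'=J/\cosh k$ and $J'=Jb$. The density of $r$ under $\sqrt{PQ}\,dx$ is therefore proportional to the even function
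$$m(r)=e^{-y^2/(2h^2)}\frac{J^2}{\cosh k},$$
and
$$-(\log m)'=\frac{yy'}{h^2}+(k'-2)b.\tag{6}$$

*Step 2: a cone of functions.* Let $\mathcal C$ consist of the functions $F$ on $(0,\infty)$ such that $z\mapsto F(\sqrt z)$ is completely monotone. We use three standard facts [13].

- The class $\mathcal C$ is closed under sums, products, positive mixtures and finite pointwise limits.
- If $F>0$ and $-(\log F)'/r\in\mathcal C$, then $F\in\mathcal C$.
- Every $F\in\mathcal C$ equals $\int_{[0,\infty)}e^{-sr^2}\nu(ds)$ for a positive measure $\nu$ (Bernstein's theorem).

Let $c\ge1$ be arbitrary, and put $j=k-r$ and $n=\operatorname{sech}^2k$. The product formula
$$\operatorname{sech}r=\prod_{i\ge1}\Big(1+\frac{4r^2}{(2i-1)^2\pi^2}\Big)^{-1}$$
shows that $\operatorname{sech}r\in\mathcal C$. Next,
$$k'=\big(1-(1-c^{-2})\operatorname{sech}^2r\big)^{-1/2}$$
is a power series in $\operatorname{sech}^2r$ with nonnegative coefficients and constant term $1$. Hence $\mathcal C$ contains
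$$j'=k'-1,\qquad y'=2+j',\qquad n=c^{-2}k'^2\operatorname{sech}^2r,\qquad b'=(1+j')n .$$
If $F(0)=0$, then $F(r)/r=\int_0^1F'(\theta r)\,d\theta$. So $y/r$ and $b/r$ also lie in $\mathcal C$.

*Step 3: the negative term in (6) cancels.* Regard $k,j,y,b,n$ as functions of $(r,\eta)$ through $c=e^\eta$, and define
$$E(r,\eta)=yy'+2\eta\,(j'-1)\,b .$$
Then $E(r,0)=4r$. Since $\partial_\eta k=b$, we have $\partial_\eta y=b$, $\partial_\eta j'=b'$ and $\partial_\eta b=nb$. Thus
$$\begin{aligned}\partial_\eta E&=b(2+j')+yb'+2(j'-1)b+2\eta\big[(1+j')nb+(j'-1)nb\big]\\&=3j'b+yb'+4\eta\,j'nb .\end{aligned}$$
By Step 2, $(\partial_\eta E)/r\in\mathcal C$ for every $\eta\ge0$. Integrating in $\eta$ gives $E/r\in\mathcal C$. Now (6) reads
$$-\frac{(\log m)'}r=\frac1{2\eta}\cdot\frac Er+\Big(\frac1{h^2}-\frac1{2\eta}\Big)\frac yr\,y' .$$
This lies in $\mathcal C$ because $2\eta\ge h^2$. Therefore $m\in\mathcal C$.

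*Step 4: the mixture.* Since $m$ is integrable, its Bernstein measure has no atom at $0$. The image of $\sqrt{PQ}\,dx$ under $\ell$ is thus $\int\mathcal N(0,w)\,\tilde\nu(dw)$ for a positive measure $\tilde\nu$ on $(0,\infty)$.

We have $P=e^{\ell/2}\sqrt{PQ}$ and $Q=e^{-\ell/2}\sqrt{PQ}$. Multiplying the density of $\mathcal N(0,w)$ by $e^{\pm\ell/2}$ gives $e^{w/8}\mathcal N(\pm w/2,w)$. So the laws of $\ell$ under $P$ and $Q$ are
$$\int\mathcal N(\pm w/2,w)\,e^{w/8}\,\tilde\nu(dw).$$
In particular, $e^{w/8}\tilde\nu(dw)$ is a probability measure. Let $V$ have this law. The pairs $(P,Q)$ and $\mathcal G(V)$ have the same log-likelihood ratio distributions, so they are equivalent.

*Step 5: the mean.* By symmetry,
$$\mathbb EV=2\,\mathrm{KL}(P\|Q)=\int(P-Q)\,\ell=2p\,\mathbb E\,\ell(h+Z).$$
Here $\ell(h+Z)=\log(q+pe^{h^2}L_h(Z))-\log(q+pe^{-h^2}L_{-h}(Z))$. The variables $L_h$ and $L_{-h}$ have the same law, with mean $1$. Hence
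$$\mathbb EV=2p\int_{-h^2}^{h^2}\mathbb E\,\frac{pe^xL_h}{q+pe^xL_h}\,dx\le2p\int_{-h^2}^{h^2}\hat p(x)\,dx,$$
because the fraction is concave in $L_h$. ∎

### Proof of Proposition 1(b)

Let $F_h(x)=\Phi^{-1}(q\Phi(x)+p\Phi(x+h))$. The half-line $A=(-x,\infty)$ satisfies
$$\Phi^{-1}(P_h(A))-\Phi^{-1}(P_{-h}(A))=F_h(x)+F_h(-x).$$
The function $\varphi\circ\Phi^{-1}$ is concave, so $\varphi(F_h(x))\ge q\varphi(x)+p\varphi(x+h)$. With $c=(q/p)e^{h^2/2}$, this gives
$$\partial_hF_h(x)=\frac{p\varphi(x+h)}{\varphi(F_h(x))}\le\frac1{1+ce^{hx}} .$$
It follows that
$$\partial_h\big(F_h(x)+F_h(-x)\big)\le\frac{2+2c\cosh hx}{1+c^2+2c\cosh hx}\le\max\Big\{\frac2{1+c},\,1\Big\}\le2p .$$
The second inequality holds because the fraction is monotone in $\cosh hx$. The third uses $c\ge q/p$ and $p\ge1/2$.

The sum $F_h(x)+F_h(-x)$ vanishes at $h=0$, so it is at most $2ph$. With $z=\Phi^{-1}(P_{-h}(A))$, we get
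$$P_h(A)-\alpha P_{-h}(A)\le\Phi(z+2ph)-\alpha\Phi(z).$$
The right side is attained by a threshold test for $\mathcal G(4p^2h^2)$. Half-lines are optimal on the left, since the likelihood ratio is increasing. ∎

### Proof of Proposition 2

Assume $u\ne v$. Let $h=\|u-v\|/2$ and $\bar u=(u+v)/2$. Then $\bar u\perp u-v$ and $\|\bar u\|^2+h^2=\rho^2$.

Split the observation into its coordinate $X$ along $u-v$ and its orthogonal part $Y$. Under both hypotheses, $Y$ has law $P_{\bar u}$. Given $Y$, the two laws of $X$ form the pair of Proposition 1 with sampling rate
$$p_Y=\frac{pL_{\bar u}(Y)}{q+pL_{\bar u}(Y)}.$$
In both cases of that proposition, this pair is dominated by some $\mathcal G(V_Y)$ with
$$\mathbb E[V_Y\mid Y]\le4h^2p_Y\,\frac{p_Ye^{h^2}}{1-p_Y+p_Ye^{h^2}}=4h^2p_Y\,\frac{pe^{h^2}L_{\bar u}(Y)}{q+pe^{h^2}L_{\bar u}(Y)}.$$

The law of $V_Y$ depends measurably on $Y$. Indeed, in case (a) its Laplace transform $\mathbb Ee^{-(1/4+\xi^2)V/2}=\int\sqrt{PQ}\cos(\xi\ell)$ is continuous in the sampling rate.

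Averaging the domination inequalities over $Y$ shows that $\mathcal G(V)$ dominates $(P_u,P_v)$, where $V$ has the marginal law of $V_Y$. Since $p_Y\,dP_{\bar u}=p\,d\mathcal N(\bar u,I)$,
$$\mathbb EV\le4h^2p\ \mathbb E_{Y\sim\mathcal N(\bar u,I)}\frac{pe^{h^2}L_{\bar u}(Y)}{q+pe^{h^2}L_{\bar u}(Y)}\le4h^2p\,\hat p(h^2+\|\bar u\|^2).$$
The last step is Jensen's inequality, as $L_{\bar u}$ has mean $e^{\|\bar u\|^2}$ under $\mathcal N(\bar u,I)$. ∎

### Proof of Proposition 3

Deleting the last coordinate maps $(P_{\tilde u},P_{\tilde v})$ to $(P_u,P_v)$, so the former pair dominates the latter. It remains to compare pairs of vectors of norm $\rho$, which we do by Slepian's argument [14].

For two such vectors at distance $d$, the integral that defines domination equals
$$\mathbb E\big(q(1-\alpha)+pe^{X_1-\rho^2/2}-\alpha pe^{X_2-\rho^2/2}\big)_+ .$$
Here $(X_1,X_2)$ is a centered Gaussian vector with variances $\rho^2$ and covariance $\rho^2-d^2/2$.

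Replace $(\cdot)_+$ by a smooth convex $\psi$ with bounded first and second derivatives. By Gaussian integration by parts, the derivative of the expectation in the covariance is the expected mixed partial derivative. That mixed derivative is $-\alpha p^2e^{X_1+X_2-\rho^2}\psi''\le0$. So the expectation is nondecreasing in $d$, including at the endpoints by continuity. Letting $\psi\to(\cdot)_+$ uniformly finishes the proof. ∎

### Proof of Theorem 4

Fix two secrets and $x>0$, and put $\rho^2=a^2+x$. Let $u,v$ be the scaled gradients at step $t$, and let $d_t$ be the supremum of $\|u-v\|$ over histories. The last coordinates of $\tilde u$ and $\tilde v$ differ by
$$\frac{\big|\|u\|^2-\|v\|^2\big|}{\sqrt{\rho^2-\|u\|^2}+\sqrt{\rho^2-\|v\|^2}}\le\frac{2a\lambda d_t}{2\sqrt x}.$$
Hence $\|\tilde u-\tilde v\|\le d_t^*:=\min\{2\rho,\ d_t\sqrt{1+\lambda^2a^2/x}\}$.

Choose $u^*,v^*$ of norm $\rho$ at distance $d_t^*$. By Propositions 3 and 2, step $t$ is dominated, for every history, by a single pair $\mathcal G(V_t)$ with
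$$\mathbb EV_t\le(1+\lambda^2a^2/x)\,p\,\hat p(a^2+x)\,d_t^2 .$$
Apply (2), use $\sum_td_t^2\le\Delta_f^2/(\sigma C)^2$, and take the infimum over $x$. ∎

### Proof of Corollary 5

Apply Proposition 3 with $\rho=a$ and $v^*=-u^*$. It shows that every step is dominated by $(P_a,P_{-a})$. Proposition 1 and (2) then give (5).

For $p\ge1/2$, (4) follows from $a^2\le\sinh a^2$. For $p\le1/2$, note that
$$\hat p(x)+\hat p(-x)=\frac{2p\,(p+q\cosh x)}{p^2+q^2+2pq\cosh x}\le2p\cosh x .$$
Integrating over $[0,a^2]$ bounds the logarithm in (5) by $2p\sinh a^2$. ∎

### Proof of Proposition 6

Give the two candidates constant one-dimensional gradients $\pm C$, and give all other records gradient zero. The weights then reveal every $G_t$. By Proposition 1(a), $1-\beta^*=\mathbb E\Psi(W)$, where $W$ is a sum of $T$ independent copies of $V$.

Let $M=\mathbb EW$. Since $\Psi'''\ge0$, the ratio
$$\frac{\Psi(w)-\Psi(M)-\Psi'(M)(w-M)}{(w-M)^2}$$
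is nondecreasing in $w$. Its value at $w=0$ is at least $-\Psi(M)/M^2$. Therefore
$$\mathbb E\Psi(W)\ge\Psi(M)\Big(1-\frac{\mathbb EV^2}{T(\mathbb EV)^2}\Big).\tag{7}$$

Let $X=L_a-L_{-a}$, so that $\mathbb EX^2=4\sinh a^2$. Since $|\ell|\le2p|X|$,
$$3\,\mathbb EV^2\le\mathbb E_{P_a}\ell^4\le16p^4\,\mathbb E[X^4(1+L_a)]=O_\sigma(p^4).$$
Next, use $(x-y)\log(x/y)\ge(x-y)^2/\max(x,y)$, followed by Jensen's inequality under the weight $X^2$:
$$\mathbb EV\ge\mathbb E\,\frac{p^2X^2}{1+p(L_a+L_{-a})}\ge\frac{4p^2\sinh a^2}{1+c'p},\qquad c'=\frac{\mathbb E[X^2(L_a+L_{-a})]}{\mathbb EX^2}.$$
So the fraction in (7) is $O_\sigma(1/T)$. By concavity, $\Psi(M)\ge\Psi(4p^2T\sinh a^2)/(1+c'p)$, and the claim follows. ∎

### Proof of Proposition 7

In all constructions, the other records have gradient zero.

*Items 1 and 2.* Take constant scaled gradients $u,v$ at distance $d>0$. Let $p=T^{-1/2}$, so that $p\Delta_f/(\sigma C)=d$. Put $X=L_u-L_v$ and $w=\mathbb EX^2$.

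Consider the statistic $T^{-1/2}\sum_tX(G_t/(\sigma C))$. Its means under the two secrets are $\mathbb E[XL_u]$ and $\mathbb E[XL_v]$, which differ by $w$. Its variance tends to $w$ under both, and the third absolute moments of $X$ stay bounded. By Lyapunov's central limit theorem, a threshold test has advantage tending to $\Psi(w)$. Hence $K^2\ge w/d^2$.

If $\|u\|=\|v\|=a$, then $w=2e^{a^2}(1-e^{-d^2/2})$. Letting $d\to0$ gives item 1.

If $u=a$ and $v=a-d$ in one dimension, then $X/d$ converges in $L^2$ to $\zeta(Z)=(Z-a)L_a(Z)$. Since $\mathbb E\zeta^2=\kappa^2$, item 2 follows.

*Item 3.* Take $T=2$ and a single weight $\theta$, initialized at $0$. Let the scaled gradients of the candidates be $(a,a-d)$ for $\theta\ge0$, and $(a-d,a)$ for $\theta<0$. The candidates thus exchange gradients exactly when the first observation is positive. To make the losses differentiable, interpolate the gradients linearly on $[-\iota,0]$. This leaves $\Delta_f$ unchanged, and the advantage converges as $\iota\to0$.

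Expanding the two densities in $p$ gives, with $X=L_a-L_{a-d}$,
$$1-\beta^*=\frac p2\,\mathbb E\big|X(Z_1)-\operatorname{sgn}(Z_1)X(Z_2)\big|+O(p^2).$$
The assumed bound gives $1-\beta^*\le\Psi(2K^2p^2d^2)\le Kpd/\sqrt\pi$. Letting $p\to0$ and then $d\to0$,
$$K\ge\frac{\sqrt\pi}2\,\mathbb E\big|\zeta(Z_1)-\operatorname{sgn}(Z_1)\zeta(Z_2)\big|.$$

As $a\to0$, we have $\zeta(Z)=Z+a(Z^2-1)+O(a^2)$ in $L^1$. The variable $N=Z_1-\operatorname{sgn}(Z_1)Z_2$ is $\mathcal N(0,2)$. By dominated convergence, the last expectation equals
$$\frac2{\sqrt\pi}+a\,\mathbb E\big[\operatorname{sgn}(N)(Z_1^2-1)\big]-a\,\mathbb E\big[\operatorname{sgn}(|Z_1|-Z_2)(Z_2^2-1)\big]+o(a).$$
The second term vanishes by the symmetry $Z_1\mapsto-Z_1$. Since $\int_x^\infty(z^2-1)\varphi(z)\,dz=x\varphi(x)$, the third term contributes $2a\,\mathbb E[|Z_1|\varphi(Z_1)]=a/\pi$. Thus $K\ge1+a/(2\sqrt\pi)+o(a)$. ∎

### Proof of Theorem 8

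Fix two secrets.

*Step 1: moments of one step.* Condition on the history before step $t$. Let $u,v$ be the scaled gradients, $d=\|u-v\|$ and $w_t=\kappa^2p^2d^2/q$.

For a unit vector $\mathbf e$ and $\|z\|\le a$, the derivative of $L_z$ in $z$ along $\mathbf e$ is $\langle\mathbf e,Z-z\rangle L_z$. A Gaussian change of measure shows that its $k$-th absolute moment is
$$e^{k(k-1)\|z\|^2/2}\ \mathbb E\big|\mathcal N((k-1)\langle\mathbf e,z\rangle,1)\big|^k .$$
Apply Minkowski's inequality along the segment from $v$ to $u$. Since a standard normal variable has $L^3$ norm below $5/4$,
$$\mathbb E(L_u-L_v)^2\le\kappa^2d^2,\qquad\mathbb E|L_u-L_v|^3\le e^{3a^2}(5/4+2a)^3d^3 .$$

Both densities $q+pL_u$ and $q+pL_v$ are at least $q$. For $x,y\ge q$,
$$x\log\frac xy-x+y\le\frac{(x-y)^2}{2q},\qquad\max(x,y)\Big|\log\frac xy\Big|^3\le\frac{|x-y|^3}{q^2},$$
where the second bound uses $|\log(x/y)|\le|x-y|/\sqrt{xy}$. So the log-likelihood ratio $\ell_t$ satisfies, under $P_u$,
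$$\mathbb Ee^{-\ell_t}=1,\qquad\mathbb E\ell_t\le\frac{w_t}2,\qquad\mathbb E\big[|\ell_t|^3\max(1,e^{-\ell_t})\big]\le\gamma w_t.\tag{8}$$
The definitions also give $w_t\le\gamma^2/3$ and $\sum_tw_t\le\mu^2$.

*Step 2: two easy cases.* Suppose $\gamma\ge\mu$. The chain rule and Pinsker's inequality give $\mathrm{tv}\le\min(1,\mu/2)$. This is at most $\Psi(\mu^2)+\mu/4$, because $\Psi(\mu^2)$ is increasing and concave in $\mu$, and $\Psi(4)>1/2$. The theorem follows.

Suppose $\gamma<\mu$ and $\gamma\mu\ge4$. Then $\mu>2$, and $1-\Psi(\mu^2)\le4\varphi(\mu/2)/\mu<1/\mu\le\gamma/4$. The theorem is then trivial. From now on, assume $\gamma<\mu$ and $\gamma\mu<4$.

*Step 3: replacing one step.* Define
$$U(x,\tau)=\Phi\Big(\frac x{\sqrt\tau}+\frac{\sqrt\tau}2\Big)-e^{-x}\Phi\Big(\frac x{\sqrt\tau}-\frac{\sqrt\tau}2\Big),\qquad H_\tau(x)=\frac1{\sqrt\tau}\,\varphi\Big(\frac x{\sqrt\tau}+\frac{\sqrt\tau}2\Big).$$
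Differentiation gives $U_{xx}+U_x=2U_\tau=H_\tau$ and $|H_\tau'|\le\varphi(1)/\tau$. Also $U(0,\tau)=\Psi(\tau)$, and $U(x,\tau)\ge U(x,0^+)=(1-e^{-x})_+$.

Solving the differential equation in $x$ gives
$$U(x+\ell,\tau)=U(x,\tau)+U_x(x,\tau)(1-e^{-\ell})+\int_0^\ell H_\tau(x+s)(1-e^{s-\ell})\,ds .$$
The integral differs from $H_\tau(x)(\ell-1+e^{-\ell})$ by at most $\varphi(1)|\ell|^3\max(1,e^{-\ell})/(6\tau)$. By (8),
$$\mathbb E\,U(x+\ell_t,\tau)\le U(x,\tau)+\frac{w_t}2H_\tau(x)+\frac{\varphi(1)\gamma w_t}{6\tau}.$$
For $s\ge0$ we have $H_{\tau+s}/H_\tau\ge\sqrt{\tau/(\tau+s)}\,e^{-s/8}\ge1-s/(2\tau)-s/8$. Integrate this over $[0,w_t]$ and use $H_\tau\le\varphi(0)/\sqrt\tau$ to obtain
$$\mathbb E\,U(x+\ell_t,\tau)\le U(x,\tau+w_t)+\frac{\varphi(1)\gamma w_t}{6\tau}+\frac{\varphi(0)w_t^2}{8\tau^{3/2}}+\frac{\varphi(0)w_t^2}{32\sqrt\tau}.\tag{9}$$

*Step 4: summing the errors.* Let $\tau_t=\gamma\mu+\mu^2-\sum_{i\le t}w_i$. It is determined by the history before step $t$, and $\tau_t\ge\gamma\mu\ge\gamma^2\ge3w_t$. Under the first secret,
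$$\mathrm{tv}=\mathbb E\big(1-e^{-\sum_t\ell_t}\big)_+\le\mathbb E\,U\Big(\sum_t\ell_t,\ \tau_T\Big).$$
Apply (9) conditionally with $\tau=\tau_t$, for $t=T,\dots,1$. This bounds $\mathrm{tv}$ by $\Psi(\tau_0)$ plus the expected sum of the errors. By concavity,
$$\Psi(\tau_0)\le\Psi(\mu^2)+\gamma\mu\,\Psi'(\mu^2)\le\Psi(\mu^2)+0.2\gamma .$$

Since $w_t\le\tau_t/3$, every history satisfies
$$\sum_t\frac{w_t}{\tau_t}\le\frac76\sum_t\log\frac{\tau_{t-1}}{\tau_t}\le\frac76\log\Big(1+\frac\mu\gamma\Big),\qquad\sum_t\frac{w_t}{\sqrt{\tau_t}}\le2.2\,(\sqrt{\tau_0}-\sqrt{\tau_T})\le2.2\mu .$$
As $w_t/\sqrt{\tau_t}\le\gamma/3$, the first two errors in (9) sum to at most
$$\frac76\Big(\frac{\varphi(1)}6+\frac{\varphi(0)}{24}\Big)\gamma\log\Big(1+\frac\mu\gamma\Big)\le\frac\gamma{15}\log\Big(1+\frac\mu\gamma\Big).$$
The third sums to at most $2.2\,\varphi(0)\gamma^2\mu/96\le0.04\gamma$. Since $0.2+0.04<1/4$, the theorem follows. ∎
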